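\documentclass[10pt]{amsart}
\usepackage[text={420pt,660pt},centering]{geometry}
\usepackage{amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\si}{\sigma}
\newcommand{\vs}{\varsigma}
\renewcommand{\d}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

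\begin{document}

\title[Rigidity of the free energy on regular graphs]{Rigidity of the free energy of spin glasses on regular graphs with symmetric unimodal couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Ising spin glasses on $d$-regular graphs, with $d\ge3$ fixed, no external field, and i.i.d.\ couplings that are integrable, symmetric and unimodal, for instance Gaussian. At every temperature, we show that the free energy averaged over the couplings is within $\eps$ of a constant $f_d$ on all but a fraction $N^{-cN}$ of the graphs with $N$ vertices, where $c=c(\eps)>0$ and $N$ is large. Thus no structure planted in the graph at an entropy cost $o(N\log N)$ changes the limit; in particular, making the graph bipartite does not. We also show that the free energy of a random $M$-sheeted cover of a $d$-regular graph tends to $f_d$ as $M\to\infty$, uniformly over the base graph.
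\end{abstract}

\maketitle

\section{Introduction}

This paper asks how much the free energy of a spin glass on a sparse graph depends on the global structure of the graph. Let us first describe the model. We fix an integer $d\ge3$. Graphs are finite, and may have loops and multiple edges unless they are called simple. Let $J$ be a random variable such that
\begin{equation}\label{e.hyp}
\E|J|<\infty,\qquad\text{and the law of $J$ is symmetric and unimodal.}
\end{equation}
The second condition means that this law is a mixture of uniform laws on centered intervals, the interval $\{0\}$ being allowed. The main example is a centered Gaussian of any variance. Since \eqref{e.hyp} is invariant under scaling, we absorb the inverse temperature into $J$. For a graph $G=(V,E)$ and independent copies $(J_e)_{e\in E}$ of $J$, the free energy is
\begin{equation}\label{e.F}
F(G)=\frac1{|V|}\,\E\log\sum_{\si\in\{-1,1\}^V}2^{-|V|}\exp\Big(\sum_{e=uv\in E}J_e\si_u\si_v\Big).
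\end{equation}
The expectation is over the couplings only, so $F$ is a deterministic function of the graph.

Chen, Issa and Mourrat \cite{CIM} identified the free energy of dense multi-species models with centered Ising spins, without any convexity assumption. They deduced that a \emph{balanced} model, in which all species feel the same total interaction, has the free energy of a one-species model. For instance, the bipartite Sherrington--Kirkpatrick model with equal sides has the free energy of the usual one. Every regular graph is balanced in this sense, with each vertex as its own species. This suggests that at fixed degree, $F(G)$ should be affected by short cycles but by no large-scale feature of $G$. We prove this outside a super-exponentially small set of graphs.

\begin{theorem}\label{t.main}
Assume \eqref{e.hyp}. There is a number $f_d$, depending only on $d$ and the law of $J$, with the following property. For every $\eps>0$ there is $c>0$ such that, for all large $N$ with $dN$ even, the proportion of simple $d$-regular graphs $G$ on $\{1,\dots,N\}$ with $|F(G)-f_d|>\eps$ is at most
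\[
\exp(-cN\log N).
\]
\end{theorem}

In particular, $f_d$ is the limit free energy of the random regular graph, which is the Bethe lattice spin glass of M\'ezard and Parisi \cite{MP}. Standard concentration inequalities give the bound $\exp(-cN)$. For a parameter such as the maximum cut, that speed is the correct one, because a fraction $e^{-O(N)}$ of the graphs are bipartite. The speed $N\log N$ is that of forcing a positive density of short cycles. It is also the largest possible for a nonempty set, as there are only $N^{O(N)}$ regular graphs.

Our second result concerns graphs with far less randomness. The \textbf{random $M$-lift} $G^{(M)}$ of $G=(V,E)$ has vertex set $V\times[M]$, where $[M]=\{1,\dots,M\}$. For each edge $e=uv$, we draw an independent uniform permutation $\pi_e$ of $[M]$, and join $(u,k)$ to $(v,\pi_e(k))$ for every $k$.

\begin{theorem}\label{t.lift}
Assume \eqref{e.hyp}. For every $\eps>0$ there are $c>0$ and $M_0$ such that, for every $d$-regular graph $G=(V,E)$ and every $M\ge M_0$,
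\[
\P\big(|F(G^{(M)})-f_d|>\eps\big)\le\exp(-c\,|V|M\log M).
\]
\end{theorem}

When $G$ is a discrete torus of dimension $D$, the model on $G^{(M)}$ is the $M$-layer Edwards--Anderson model, from which the loop expansion of \cite{Mlayer} is built. Theorem~\ref{t.lift} shows that its free energy tends to $f_{2D}$ at every temperature, uniformly in the size of the torus.

\begin{remark}[Planted and balanced models]
By Theorem~\ref{t.main}, the limit is $f_d$ for every law on simple regular graphs whose relative entropy with respect to the uniform law is $o(N\log N)$. No description of the law is needed. This covers random regular bipartite graphs, and so gives a fixed-degree counterpart of the balanced reduction of \cite{CIM}. All these statements also hold for the ground-state energy. See Section~\ref{s.planted}.
\end{remark}

There are three things that we do not prove. First, we do not show that $F(G)$ tends to $f_d$ along \emph{every} sequence of regular graphs of diverging girth. We only show that counterexamples, if any, are super-exponentially rare. Second, \eqref{e.hyp} excludes couplings equal to $\pm\beta$, and \eqref{e.F} has no external field. Both restrictions are used in Lemma~\ref{l.BL}. Third, we give neither a formula for $f_d$ nor explicit values of $c$ and $M_0$.

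The proof compares graphs by moving one edge at a time. The usual interpolation method controls the sign of the resulting increments by convexity, which already fails for bipartite graphs. We show instead that the increments are small, in four steps.

(1) We attach to a small fraction of the spins some auxiliary variables, which are averaged out one by one with exponents spread over $[0,1]$. A martingale estimate shows that, at almost every stage, most pairs of sites respond additively to perturbations.

(2) After a gauge transformation, the couplings have a log-concave law. It follows that the average response of any large set of sites is deterministic.

(3) Together, these facts show that inserting an edge $ij$ costs the same as if $i$ and $j$ belonged to independent systems, except for a bounded number of sites $i$ for each $j$. By symmetry, we deduce that for large $L$ the quantity $\E F(G^{(L)})$ hardly depends on $G$.

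(4) If $F(G)$ differs from $\E F(G^{(L)})$, then many edges of $G$ must join exceptional pairs. Such an edge can be recovered from the rest of the graph with $O(1)$ bits instead of $\log N$. This is the source of the speed $N\log N$.

\medskip

\noindent\textbf{Related works.} For dense balanced models, one inequality is due to Bates and Sohn \cite{BS}, extending work of Issa. The equality in \cite{CIM} rests on a convexity property that was also found by Ho \cite{Ho}. General dense non-convex models have since been solved in \cite{BM,BCHIM}. The Edwards--Anderson model on graphs of diverging degree is compared with the Sherrington--Kirkpatrick model in \cite{ALMP,MMP} and in the works cited there. In these settings, the order parameter is the overlap of two replicas. At fixed degree, the overlaps of any number of replicas matter.

For sparse models with a convexity property, interpolation gives bounds and the existence of the limit \cite{FL,BGT}, including on random regular graphs \cite{Sal}. The M\'ezard--Parisi formula for Poissonian models of this kind was recently proved in \cite{OAI,Pan}. On locally tree-like graphs, the free energy is known to be local for the Ising ferromagnet \cite{DM}, and for spin glasses at high temperature; see \cite{MR} for a spectral condition. We do not know of a published result that compares bipartite and non-bipartite regular graphs in the spin-glass phase, or of an earlier super-exponential bound in that phase.

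Several ideas are borrowed. The nested means of Section~\ref{s.nested} are the recursion of the Parisi and M\'ezard--Parisi formulas. The log-concavity of the disorder given one sampled configuration, and its combination with a symmetry and the Brascamp--Lieb inequality, come from \cite{BM,BCHIM,MMP} and the earlier work credited there. Step (1) is a hierarchical relative of the pinning lemma \cite{Mon,CP}, and step (3) is related to the approximate reproducibility proved in \cite{Pan}. The latter paper also uses a perturbation of full support in order to test arbitrary clauses. Our proofs do not use any result from the spin-glass literature.

\medskip

\noindent\textbf{Organization of the paper.} Section~\ref{s.nested} collects estimates on nested means. Sections~\ref{s.enriched} and~\ref{s.conc} carry out steps (1) and (2). Section~\ref{s.cavity} computes the cost of inserting an edge, and Section~\ref{s.covers} compares the lifts of different graphs. Section~\ref{s.proof} contains the counting argument and the proofs of both theorems, and Section~\ref{s.planted} their consequences.

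\section{Nested means}\label{s.nested}

In this section, $R>0$ is fixed, and $C$ denotes constants that depend only on $R$.

\subsection{Definition and basic estimates}
A \textbf{timed space} is a finite probability space with a right-continuous filtration $(\cF_t)_{t\in[0,1]}$ such that $\cF_0$ is trivial and $\cF_1$ contains all sets. We write $\sE_t$, $\Var_t$ and $\Cov_t$ for conditional moments given $\cF_t$. Products of timed spaces carry the product measure and filtration.

The \textbf{nested mean} of a random variable $Z$ is the right-continuous, piecewise constant process defined backwards by
\[
\sN_1(Z)=Z,\qquad \sN_{t-}(Z)=\frac1t\log\sE_{t-}\,e^{t\sN_t(Z)}.
\]
The map $Z\mapsto\sN_t(Z)$ is increasing, convex by H\"older's inequality, and $1$-Lipschitz for the supremum norm. We have $\sN_s(\sN_t(Z))=\sN_s(Z)$ for $s\le t$.

To \textbf{tilt} the space by $Z$ is to multiply the transition probabilities at each jump time $t$ by $\exp(t\sN_t(Z)-t\sN_{t-}(Z))$. Summing by parts, the density of the tilted measure on $\cF_t$ is
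\begin{equation}\label{e.density}
\exp\Big(t\sN_t(Z)-\int_0^t\sN_r(Z)\d r\Big).
\end{equation}
Denoting tilted quantities by a superscript $Z$, a backward induction gives
\begin{equation}\label{e.tilt}
\sN_t(Z+W)-\sN_t(Z)=\sN^Z_t(W),\qquad \frac{\mathrm d}{\mathrm d\rho}\sN_t(Z+\rho W)\Big|_{\rho=0}=\sE^Z_tW.
\end{equation}

\begin{lemma}\label{l.basic}
Let $|Z|,|Z'|\le R$.
\begin{enumerate}
\item $|\sN_t(Z)-\sN_t(Z')|\le C\,\sE_t|Z-Z'|$.
\item For $t_0\le\dots\le t_k$, we have $\sum_{j=1}^k\sE_{t_0}\Var_{t_{j-1}}(\sN_{t_j}(Z))\le12R^2$.
\item If $s<t$ and $Z$ is $\cF_t$-measurable, then
\begin{gather*}
C^{-1}s\Var_s(Z)\le\sN_s(Z)-\sE_sZ\le Ct\Var_s(Z),\\
0\le t^{-1}\log\sE_se^{tZ}-\sN_s(Z)\le C(t-s)\Var_s(Z).
\end{gather*}
\item Let $t=t_0<\dots<t_k=1$ have gaps at most $\eps$. If, for each $j$, the jumps of the filtration in $(t_{j-1},t_j]$ are postponed to $t_j$, then $\sN_t(Z)$ changes by at most $C\eps$.
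\end{enumerate}
\end{lemma}

\begin{proof}
(1) By \eqref{e.density}, tilting by a variable bounded by $R$ multiplies conditional probabilities by at most $e^{2R}$. Integrate the second identity in \eqref{e.tilt} from $Z$ to $Z'$.

(2) By Jensen's inequality, $Y_j=R+\sN_{t_j}(Z)$ is a supermartingale with values in $[0,2R]$. Hence
\[
\Var_{t_{j-1}}(Y_j)\le\sE_{t_{j-1}}\big[Y_j^2-Y_{j-1}^2+4R(Y_{j-1}-Y_j)\big],
\]
and the sum telescopes.

(3) Let $g(m)=m^{-1}\log\sE_se^{mZ}$, with $g(0)=\sE_sZ$. Then $g'(m)=m^{-2}\int_0^mr\,v(r)\d r$, where $v(r)$ is the conditional variance of $Z$ under the weight $e^{rZ}$. This variance is within a factor $e^{2R}$ of $\Var_s(Z)$. Exponential means increase with the exponent, so $g(s)\le\sN_s(Z)\le g(t)$. Both claims follow.

(4) Let $\widehat\sN$ be the nested mean after postponement. By (1) and (3),
\[
\big|\widehat\sN_t(\sN_{t_j}(Z))-\widehat\sN_t(\sN_{t_{j-1}}(Z))\big|\le C\eps\,\sE_t\Var_{t_{j-1}}(\sN_{t_j}(Z)).
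\]
Sum over $j$ and use (2).
\end{proof}

\subsection{Marks and tables}
Fix $L\ge1$, and let $\Sigma=\{-1,1\}^L$, seen as a multiplicative group. A \textbf{mark} is a timed space $\cZ$ together with a function $f:\cZ\times\Sigma\to[-R,R]$. We let $\cM_t$ be the class of marks whose $\sigma$-field at time $t$ is trivial.

If $\tau$ is a $\Sigma$-valued variable on a timed space $\Omega$, we write $f(\tau)$ for the variable $f(z,\tau(\omega))$ on $\Omega\times\cZ$. For $f\in\cM_t$, the nested mean $\sN_t(f(\tau))$ is a function on $\Omega$ alone. When several marks appear in a sum, each has its own copy of its space.

A \textbf{table} is a mark for which $\cZ=\prod_{j=1}^k\Z/n_j\Z$ carries the uniform measure, and the coordinates are revealed at times $0<r_1<\dots<r_k\le1$. Its \textbf{shape} is $(n_1,\dots,n_k)$, and $k=0$ is allowed. A table $g$ is \textbf{$\eps$-close} to a table $f$ if it has the same shape, its entries differ from those of $f$ by at most $\eps$, and its $j$-th time lies in $(r_j-\eps,r_j]$. In using this notion, we always take $\eps$ smaller than $r_1$ and than all the gaps $r_{j+1}-r_j$.

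\begin{lemma}\label{l.net}
The following bounds hold for all $(\Omega,\tau)$ simultaneously.
\begin{enumerate}
\item If $g\in\cM_t$ is $\eps$-close to $f$, then $|\sN_t(f(\tau))-\sN_t(g(\tau))|\le C\eps$.
\item For every $\eps>0$ there is a finite set $\cT_\eps$ of tables such that, for every $t$ and $f\in\cM_t$, some $g\in\cT_\eps\cap\cM_t$ satisfies $|\sN_t(f(\tau))-\sN_t(g(\tau))|\le\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), apply Lemma~\ref{l.basic}(4) with a partition of mesh at most $\eps$ that has each $(r_j-\eps,r_j]$ among its intervals. The two filtrations coincide after postponement.

For (2), fix a grid of mesh much smaller than $\eps$, and let $r_1<\dots<r_k=1$ be its points after $r_0=t$. By Lemma~\ref{l.basic}(4), we may assume that both spaces jump after $t$ only at these points. By backward induction on $j$, we construct a finite family of tables, with a common shape and times $r_{j+1},\dots,r_k$, that approximates the marks of $\cM_{r_j}$ to any prescribed accuracy.

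For $j=k$, a mark is a point of $[-R,R]^\Sigma$, and the claim is clear. A mark in $\cM_{r_{j-1}}$ consists in choosing at time $r_j$ a random mark in $\cM_{r_j}$. Replace the latter by its approximation. Then round the probabilities of the finitely many outcomes to multiples of $1/n_j$, with $n_j$ large. The result is a table from a finite family. Only finitely many lists $(r_1,\dots,r_k)$ occur as $t$ varies, which completes the proof.
\end{proof}

By this lemma, all suprema over marks below reduce to countable ones.

\section{Enriched model and conditional decorrelation}\label{s.enriched}

Until the end of the proof of Theorems~\ref{t.main} and~\ref{t.lift}, where this assumption is removed, we suppose that
\begin{equation}\label{e.JSU}
J=SU,\qquad 0\le S\le S_*,\qquad U\text{ has density proportional to }e^{-\theta u^2/2}\text{ on }[-1,1],
\end{equation}
with $S$ and $U$ independent and $S_*,\theta>0$. We fix $L\ge1$ and $\eta\in(0,1/2)$, and set $R=LS_*$.

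\subsection{Definitions}
A \textbf{background} consists of a finite set $I$ of sites, a random function $H^0$ on $\Sigma^I$, and a random probability vector $(a_i)_{i\in I}$. We denote by $\kappa$ a deterministic upper bound on $\max_ia_i$.

A \textbf{probe} $x$ is sampled as follows. Its shape is drawn from a fixed law that charges every shape. Its times are the order statistics of independent uniform variables on $[0,1]$. It has an amplitude $\rho_x$, uniform on $[0,1]$, and entries $U_x(z,\vs)$ that are independent copies of $U$. We denote this law by $\mu$. The table of the probe is $\rho_xRU_x$.

Independently of the background, we attach to each site an independent Poisson process of probes with intensity $\eta\mu$. Writing $i(x)$ for the site of $x$, we set
\[
H(z,\si)=H^0(\si)+\sum_x\rho_xRU_x(z_x,\si_{i(x)}).
\]
The background and the probes together form the \textbf{disorder}.

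Given the disorder, consider the timed space in which $(z,\si)$ is uniform, the coordinates of $z$ are revealed at their times, and $\si$ is revealed at time $1$. Let $X_t$ be the nested mean of $H$ in this space. The enriched free energy is $\E X_0$, and it satisfies
\begin{equation}\label{e.cost}
\Big|\E X_0-\E\log\sum_\si|\Sigma|^{-|I|}e^{H^0(\si)}\Big|\le\eta R|I|.
\end{equation}
We let $\Omega$ be this space tilted by $H$. From now on, $\sN_t$, $\sE_t$ and $\Var_t$ refer to $\Omega$, while $\E$ and $\Var$ average over both the disorder and $\Omega$. By \eqref{e.tilt}, adding a term $W$ to $H$ increases $X_0$ by $\sN_0(W)$ and tilts the space by $W$.

We use the Mecke formula and the Poincar\'e inequality for a Poisson process $\Pi$ of intensity $\Lambda$ (see \cite{LP}):
\[
\E\sum_{x\in\Pi}\Phi(x,\Pi)=\int\E\,\Phi(x,\Pi+\delta_x)\,\Lambda(\mathrm dx),\qquad
\Var\Phi(\Pi)\le\int\E\big(\Phi(\Pi+\delta_x)-\Phi(\Pi)\big)^2\Lambda(\mathrm dx).
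\]

\subsection{Additivity}
The response of the site $i$ to a mark $f\in\cM_t$ is $\Delta_t(i,f)=\sN_t(f(\si_i))$. We measure the failure of additivity by
\begin{gather*}
e_t(i_1,\dots,i_n)=\sup_{f_1,\dots,f_n\in\cM_t}\Big|\sN_t\Big(\sum_{l=1}^nf_l(\si_{i_l})\Big)-\sum_{l=1}^n\Delta_t(i_l,f_l)\Big|,\\
\bar e_n(t)=\E\sum_{i_1,\dots,i_n}a_{i_1}\cdots a_{i_n}\,e_t(i_1,\dots,i_n).
\end{gather*}
Note that $\bar e_n(1)=0$.

\begin{proposition}\label{p.add}
For every $n$, we have $\int_0^1\bar e_n(t)\d t\to0$ as $\kappa\to0$, uniformly over backgrounds.
\end{proposition}

\begin{proof}
\emph{Step 1: reduction.} By \eqref{e.tilt}, Lemma~\ref{l.net} also applies to a mark in the presence of other terms, as these can be absorbed into $\Omega$ by tilting. Up to an arbitrarily small error, the supremum in $e_t$ is thus a maximum over finitely many tuples of tables.

We add the tables of such a tuple one at a time. Let $f$ be the table being added, and let $W$ be the sum of the previous ones, at fixed sites. Let $T$ be the earliest time in these tables, or $T=1$ if there is none. For $t<T$, set
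\[
D_t(i)=\sN_t(f(\si_i)+W)-\sN_t(f(\si_i))-\sN_t(W).
\]
We condition on the background, and show that for every small $\eps>0$,
\begin{equation}\label{e.l2}
\sum_{i\in I}\int_0^{T-\eps}\E\big(|D_t(i)|-C\eps\big)_+^2\d t\le C'.
\end{equation}
Here $C$ depends only on $R$, and $C'$ depends neither on the background nor on the sites in $W$. Since $|D_t(i)|\le2R$, the Cauchy--Schwarz inequality then gives $\sum_ia_i\int_0^T\E|D_t(i)|\d t\le C\eps+(\kappa C')^{1/2}$, which suffices.

\emph{Step 2: proof of \eqref{e.l2}.} Let $B$ be the set of probes with the following two properties. The first coordinate takes two values and is revealed at a time $t_x<T-\eps$. The table that remains is $\eps$-close to $f$ for the first value, and is bounded by $\eps$ for the second. Under the restriction of $\mu$ to $B$, the time $t_x$ has a constant positive density on $(0,T-\eps)$.

The times of the probes are almost surely distinct, so Lemma~\ref{l.basic}(2) gives
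\begin{equation}\label{e.budget}
\E\sum_{x\in B}\Var_{t_x-}\big(\sN_{t_x}(W)\big)\le12n^2R^2,
\end{equation}
where the sum is over the probes of the system that belong to $B$.

Now add to the system a probe $x\in B$ at the site $i$, with $t_x=t$. Given the past before $t$, the nested mean of $W$ at time $t$ in the new system takes two values. By \eqref{e.tilt} and Lemma~\ref{l.net}(1), they are within $C\eps$ of
\[
\sN_t(f(\si_i)+W)-\sN_t(f(\si_i))\qquad\text{and}\qquad\sN_t(W),
\]
computed in the old system. Each has conditional probability at least $e^{-2R}/2$. By \eqref{e.density}, the new law of the past has density at least $e^{-2R}$ with respect to the old one. The expected conditional variance is therefore at least $C^{-1}\E(|D_t(i)|-C\eps)_+^2$. Applying the Mecke formula to \eqref{e.budget} yields \eqref{e.l2}.
\end{proof}

\begin{lemma}[Conditional decorrelation]\label{l.decor}
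Let $0<s<t\le1$, $f\in\cM_t$, and $w_i(f)=(e^{t\Delta_t(i,f)}-1)/t$. For every $n\ge1$,
\[
\E\sup_{b\in[-1,1]^I}\Var_s\Big(\sum_ia_ib_iw_i(f)\Big)\le\frac Cs\Big(\frac1n+\bar e_n(s)+\bar e_n(t)\Big),
\]
where $C$ depends only on $R$.
\end{lemma}

\begin{proof}
By convexity, and at the cost of a factor $4$, we may take $b\in\{0,1\}^I$. Let $\tilde f\in\cM_s$ be the mark that tosses a coin at time $t$, and then equals $f$ with probability $1/n$ and $0$ otherwise. Averaging over the coin gives $\Delta_s(i,\tilde f)=\sN_s(A_i)$, where
\[
A_i=\frac1t\log\Big(1+\frac{tw_i(f)}n\Big)=\frac{w_i(f)}n+O(n^{-2}).
\]
Fix $i_1,\dots,i_n$, and let $A=\sum_lb_{i_l}A_{i_l}$. Averaging over $n$ coins gives in the same way $\sN_s(\sum_lb_{i_l}\tilde f(\si_{i_l}))=\sN_s(A')$, where $A'$ is $\cF_t$-measurable and $|A'-A|\le e_t(i_1,\dots,i_n)$. The number of successful coins has exponential moments bounded uniformly in $n$, so $|A|,|A'|\le C$.

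We now use Lemma~\ref{l.basic}(3), Lemma~\ref{l.basic}(1), the definition of $e_s$, and Lemma~\ref{l.basic}(3) again:
\begin{align*}
\sE_sA+C^{-1}s\Var_s(A)\le\sN_s(A)&\le\sN_s(A')+C\sE_se_t\\
&\le\sum_lb_{i_l}\sN_s(A_{i_l})+e_s+C\sE_se_t\le\sE_sA+\frac Cn+e_s+C\sE_se_t.
\end{align*}
The resulting bound on $\Var_s(A)$ does not depend on $b$. Average it over $i_1,\dots,i_n$ drawn independently from $a$. The variance is convex, and the average of $A$ is within $C/n$ of $\sum_ia_ib_iw_i(f)$. The lemma follows.
\end{proof}

\section{Concentration from log-concavity}\label{s.conc}

Lemma~\ref{l.decor} does not control the fluctuations caused by the disorder or by the earliest times. We now control them for the two backgrounds that we need. In both, each edge $x$ has an amplitude $\rho_x$ with law
\begin{equation}\label{e.amp}
(1-2\eta)\delta_1+\eta\,\delta_0+\eta\,\mathrm{Leb}_{[0,1]}.
\end{equation}
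The letters $S$ and $U$ denote copies of the variables in \eqref{e.JSU}, and all variables introduced are independent.

\smallskip\noindent\textbf{Model I.} We are given a graph $G'$, a number $p\in[0,1]$, and a deterministic probability vector $a$ on the vertex set $I$ of $G'$. Each edge $x=uv$ has a permutation $\pi_x$ of $[L]$, which is drawn uniformly with probability $p$ and is the identity otherwise. We set
\[
H^0(\si)=\sum_{x=uv}\rho_x\sum_{\ell=1}^LS_{x,\ell}U_{x,\ell}\,\si_{u,\ell}\,\si_{v,\pi_x(\ell)}.
\]

\noindent\textbf{Model II.} Here $L=1$ and $I=V\times[M]$, with $V$ a finite set. We are given a finite set of \emph{cells} $c$, each attached to some $v(c)\in V$, and a set $\cK\subseteq[M]$ of unused layers with $|\cK|\ge\delta M$. For each layer $k\notin\cK$, we are given a perfect matching of the cells and a number $p_k\in[0,1]$.

Each cell has a uniform permutation $\pi_c$ of $[M]$, and we write $[c,k]$ for the site $(v(c),\pi_c(k))$. Each pair $\{c,c'\}$ in the matching of layer $k$ gives an edge $x$. It contributes $\rho_x\xi_xS_xU_x\si_{[c,k]}\si_{[c',k]}$ to $H^0$, where $\xi_x$ is Bernoulli with parameter $p_k$. The vector $a$ is the uniform measure $a^{c_0}$ on $\{[c_0,k]:k\in\cK\}$, for a given cell $c_0$. We take $\kappa=1/(\delta M)$.

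\smallskip
An \textbf{admissible sequence} is a sequence of backgrounds from one of these models along which $\kappa\to0$. The parameters $L,\eta,\delta$ stay fixed, and all other data may vary freely. A limit that holds along every admissible sequence is therefore uniform in those data.

For $f\in\cM_t$ and $g\in\Sigma$, let $f^g(z,\vs)=f(z,g\vs)$, and define
\[
Y_t(f)=\sum_ia_i\frac1{|\Sigma|}\sum_{g\in\Sigma}\Delta_t(i,f^g),\qquad\zeta(t)=\E\sup_{f\in\cM_t}|Y_t(f)-\E Y_t(f)|.
\]

\begin{proposition}\label{p.conc}
Along every admissible sequence,
\[
\lim_{t_0\to0}\ \limsup_{\kappa\to0}\ \frac1{t_0}\int_0^{t_0}\zeta(t)\d t=0\qquad\text{and}\qquad\lim_{\kappa\to0}\zeta(0)=0.
\]
\end{proposition}

\subsection{The gauge transformation}
We call \textbf{skeleton} all the disorder except the variables $U$. For $(z,\si)\in\Omega$, we define gauge-fixed variables $\widetilde U$ as follows. The variable $U$ of a two-spin term is multiplied by the two spins. For a probe, $\widetilde U_x(z',\vs)=U_x(z_x+z',\si_{i(x)}\vs)$.

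We can then write $H=\sum_x\rho_xh_x$, where $x$ ranges over edges and probes. The $h_x$ are linear forms in disjoint sets of coordinates of $\widetilde U$, each of Euclidean norm at most $R$.

\begin{lemma}\label{l.BL}
Fix the skeleton. Let $O$ be a $\lambda$-Lipschitz function of $\widetilde U$ that does not involve the amplitudes, and let $\Phi$ be its expectation over $U$ and $\Omega$. The variance of $O$ is at most $\lambda^2/\theta$, and
\begin{equation}\label{e.grad}
\sum_x(\partial_{\rho_x}\Phi)^2\le R^2\lambda^2/\theta^2.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{e.density}, the triple $(U,z,\si)$ has density $\exp(H-\int_0^1X_r\d r)$ with respect to the product of the law of $U$ and the uniform measure.

Nested means under the uniform measure are invariant under translations of $(z,\si)$. Hence $X_r(U;z,\si)=X_r(\widetilde U;0,1)$, where $(0,1)$ is the neutral configuration. Moreover, for fixed $(z,\si)$, the map $U\mapsto\widetilde U$ preserves the law of $U$. Thus $\widetilde U$ takes values in a cube, with density proportional to
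\[
\exp\Big(-\frac\theta2|u|^2+H(u;0,1)-\int_0^1X_r(u;0,1)\d r\Big).
\]
Here $H$ is linear in $u$ and $X_r$ is convex. The Brascamp--Lieb inequality \cite{BL} states that under such a measure, a $\lambda$-Lipschitz function has variance at most $\lambda^2/\theta$.

For the second claim, let $(b_x)$ be a unit vector and $Q=\sum_xb_xh_x$. Differentiating the density with the help of \eqref{e.tilt}, we get
\[
\sum_xb_x\partial_{\rho_x}\Phi=\int_0^1\Cov(O,Q-\sE_rQ)\d r.
\]
Since $\Var(Q-\sE_rQ)\le\Var(Q)\le R^2/\theta$, this is at most $R\lambda/\theta$.
\end{proof}

\begin{lemma}\label{l.obs}
Let $\varphi(x)$ be a bounded function of the shape, the times and the gauge-fixed entries of a probe, uniformly Lipschitz in the entries. Set $O=\sum_xa_{i(x)}\varphi(x)$, the sum being over probes. Then $\Var(O)\le C\kappa$ in both models, where $C$ depends only on $\varphi,R,\theta,\eta,\delta$.
\end{lemma}

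\begin{proof}
The Lipschitz constant of $O$ satisfies $\E\lambda^2\le C\,\E\sum_xa_{i(x)}^2\le C\kappa$. By Lemma~\ref{l.BL}, it remains to bound the variance of $\Phi=\E[O\mid\text{skeleton}]$, and we know that
\[
\mathcal D:=\E\sum_x(\partial_{\rho_x}\Phi)^2\le C\kappa.
\]
By the Efron--Stein inequality, we may treat the independent components of the skeleton separately.

\emph{Probes.} Adding a probe of amplitude $0$ at $i$ changes $\Phi$ by at most $Ca_i$. Raising its amplitude causes a further change, whose square is at most $\int_0^1(\partial_\rho\Phi)^2\d\rho$. By the Poisson Poincar\'e inequality and the Mecke formula, the probes contribute at most $C\kappa+2\mathcal D$.

\emph{Edge variables.} When $\rho_x=0$, the function $\Phi$ does not depend on the other variables of the edge $x$. By \eqref{e.amp}, this edge thus contributes at most
\begin{equation}\label{e.erase}
\E(\Phi-\Phi|_{\rho_x=0})^2\le\E\int_0^1(\partial_{\rho_x}\Phi)^2\d\rho_x\le\eta^{-1}\E(\partial_{\rho_x}\Phi)^2.
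\end{equation}
The sum over edges is at most $\mathcal D/\eta$. This settles Model I.

\emph{Permutations in Model II.} By the spectral gap of random transpositions \cite{DS}, the permutation $\pi_c$ contributes at most $M^{-1}\sum_{k\ne l}\E(\Phi-\Phi')^2$. Here $\Phi'$ is obtained from $\Phi$ by exchanging $\pi_c(k)$ and $\pi_c(l)$.

Let $x$ and $y$ be the edges at $c$ in the layers $k$ and $l$; terms are omitted for unused layers. Let $\Phi_0$ and $\Phi'_0$ be the values of $\Phi$ and $\Phi'$ at $\rho_x=\rho_y=0$. We use \eqref{e.erase} twice, together with $\P(\rho_x=0)=\eta$, and get
\[
\E(\Phi'-\Phi_0')^2=\E(\Phi-\Phi_0)^2\le2\eta^{-1}\E(\partial_{\rho_x}\Phi)^2+2\eta^{-2}\E(\partial_{\rho_y}\Phi)^2.
\]
Summed over $c,k,l$ and divided by $M$, these terms give at most $C\mathcal D$. Finally, $\Phi_0=\Phi_0'$ unless $c=c_0$. In that case, only two coordinates of $a$ can change, so $\E(\Phi_0-\Phi_0')^2\le C\kappa^2$. These terms contribute $CM\kappa^2\le C\kappa$.
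\end{proof}

\subsection{Reading the responses from the probes}

\begin{proof}[Proof of Proposition~\ref{p.conc}]
Fix a table $f$, a number $t_0<1$ smaller than all its times, and a small $\eps>0$. Choose a bounded function $\chi\ge0$ of the shape, times and entries of a probe with the following properties. It is Lipschitz in the entries, invariant under their translations by $\cZ\times\Sigma$, and satisfies $\int\chi\d\mu=1$. It vanishes unless $RU_x$ is $\eps$-close to a translate of $f$. Then
\[
O=\frac1\eta\sum_xa_{i(x)}\,\chi(x)\,RU_x(z_x,\si_{i(x)})
\]
is of the form treated in Lemma~\ref{l.obs}.

For $t\le t_0$, write $Y=Y_t(f)$. We compute $\E[OY]$ by the Mecke formula. Adding at the site $i$ a probe $x$ in the support of $\chi$ has three effects.
\begin{itemize}
\item By \eqref{e.density}, the measure on $\cF_t$ is multiplied by $1+O(t)$.
\item By \eqref{e.tilt}, the variable $Y$ changes by at most $\sum_ja_je_t(i,j)$.
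\item By \eqref{e.tilt}, the conditional mean of $RU_x(z_x,\si_i)$ given $\cF_t$ is $\partial_{\rho_x}\Delta_t(i,\rho_xRU_x)$.
\end{itemize}
Integrating the last expression over $\rho_x$ gives $\Delta_t(i,RU_x)$. This response is unchanged by translations of $\cZ$. By the invariance of $\chi$ and Lemma~\ref{l.net}(1), its integral against $\chi\d\mu$ is $|\Sigma|^{-1}\sum_g\Delta_t(i,f^g)+O(\eps)$. Therefore
\[
\E[OY]=\E Y^2+O(t+\eps+\bar e_2(t)),\qquad\E O=\E Y+O(t+\eps),
\]
with constants depending only on $R$. It follows that
\[
\Var(Y)\le R\Var(O)^{1/2}+C(t+\eps+\bar e_2(t)).
\]
We integrate in $t$, apply Lemma~\ref{l.obs} and Proposition~\ref{p.add}, and let $\eps\to0$. This gives
\[
\limsup_{\kappa\to0}\frac1{t_0}\int_0^{t_0}\Var(Y_t(f))\d t\le Ct_0.
\]
By Lemma~\ref{l.net}(2), for every $\eps>0$ and all small $t_0$, the upper limit of $t_0^{-1}\int_0^{t_0}\zeta$ is thus at most $2\eps+C|\cT_\eps|\sqrt{t_0}$. This proves the first claim.

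For $f\in\cT_\eps$ and small $t$, Lemma~\ref{l.basic}(3) gives $|Y_0(f)-\sE_0Y_t(f)|\le Ct$. Hence $\zeta(0)\le2\eps+Ct+\zeta(t)$, and the second claim follows from the first.
\end{proof}

\section{Cavity computation}\label{s.cavity}

We now compute the cost of inserting an edge. Let $\mathbf J=\rho\,(J_1,\dots,J_L)$, where $\rho$ has law \eqref{e.amp} and the $J_\ell$ are copies of $J$. These variables are independent of each other and of everything else. We write $\E_{\mathbf J}$ for the average over $\mathbf J$, and $\mathbf J(\vs,\vs')=\sum_\ell\mathbf J_\ell\vs_\ell\vs'_\ell$.

Let $\tau$ be any $\Sigma$-valued variable on $\Omega$. It may depend on the disorder, and on extra independent randomness that we count as disorder. Let $(\Omega',a',\si')$ be an independent copy of the whole system, and let $\E'$ average over its disorder. We compare two functions of the disorder:
\[
A(\tau)=\E_{\mathbf J}\sum_ia_i\,\sN_0\big(\mathbf J(\si_i,\tau)\big),\qquad
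A'(\tau)=\E_{\mathbf J}\E'\sum_ia'_i\,\sN_0\big(\mathbf J(\si'_i,\tau)\big).
\]
The second nested mean is taken on $\Omega'\times\Omega$.

\begin{proposition}\label{p.cavity}
Along every admissible sequence, and for every choice of $\tau$ along the sequence, we have $\E|A(\tau)-A'(\tau)|\to0$.
\end{proposition}

\begin{proof}
In this proof, $C$ depends only on $R$.

\emph{Step 1: interpolation in time.} Fix $\mathbf J$ and $i$. Let $G_t(\omega,\omega')$ be the nested mean at time $t$, on $\Omega\times\Omega$, of $\mathbf J(\si_i(\omega),\tau(\omega'))$. Let $f_{t,\omega'}\in\cM_t$ be the mark whose space is $\Omega$ conditioned on the $\cF_t$-atom of $\omega'$, and whose function is $\mathbf J(\cdot,\tau)$. Then
\begin{equation}\label{e.G}
G_t(\cdot,\omega')=\Delta_t(i,f_{t,\omega'}).
\end{equation}
In the same way, $G_t(\omega,\cdot)=\sN_t(f(\tau))$ for some $f\in\cM_t$ depending on $\omega$.

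Let $\Theta_t(i)$ be the nested mean at time $0$, on $\Omega$, of $\omega\mapsto G_t(\omega,\omega)$. In words, the two ends of the edge share their history up to time $t$ and then evolve independently. We have $A(\tau)=\E_{\mathbf J}\sum_ia_i\Theta_1(i)$.

Take a large integer $K$ and an independent variable $u$, uniform on $[1/2,1]$, which $\E$ also averages. Set $t_k=(k-1+u)/K$ for $1\le k\le K$, and $t_{K+1}=1$.

\emph{Step 2: one increment.} Let $s=t_k$ and $t=t_{k+1}$. Given $\cF_s$, let $\omega$ and $\omega'$ be conditionally independent points of the same atom. By Lemma~\ref{l.basic}(1), $|\Theta_t(i)-\Theta_s(i)|$ is at most $C$ times the expected distance between the nested means at time $s$ of $G_t(\omega,\omega)$ and of $G_t(\omega,\omega')$. By Lemma~\ref{l.basic}(3), this distance is at most
\begin{equation}\label{e.step}
\frac Ct\Big|\sE_se^{tG_t(\omega,\omega)}-\sE_se^{tG_t(\omega,\omega')}\Big|+\frac CK\Big(\Var_sG_t(\omega,\omega)+\Var_sG_t(\omega,\omega')\Big).
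\end{equation}

For the first term, replace $f_{t,\omega'}$ in \eqref{e.G} by an approximation $g_{\omega'}\in\cT_{1/K^2}\cap\cM_t$ from Lemma~\ref{l.net}(2). This choice does not depend on $i$. With $w_i$ as in Lemma~\ref{l.decor}, the first term is at most
\[
\frac C{K^2}+C\sum_{g\in\cT_{1/K^2}\cap\cM_t}\big|\Cov_s\big(w_i(g),\mathbf 1_{\{g_\omega=g\}}\big)\big|.
\]
For every event $B$, the Cauchy--Schwarz inequality gives
\[
\sum_ia_i|\Cov_s(w_i(g),\mathbf 1_B)|\le\sup_{b\in[-1,1]^I}\Var_s\Big(\sum_ia_ib_iw_i(g)\Big)^{1/2}.
\]
Each $t_k$ with $k\le K$ is at least $1/(2K)$ and has density at most $2K$. By Lemma~\ref{l.decor} and Proposition~\ref{p.add}, the expectation of the right side therefore tends to $0$ as $\kappa\to0$, for fixed $K$.

For the second term in \eqref{e.step}, fix $\eps>0$. To compare two values of $G_t$, we change one argument at a time, using \eqref{e.G}, its counterpart for $\tau$, and Lemma~\ref{l.net}(2). A variance is half the mean square difference of two independent samples. Both variances in \eqref{e.step} are thus at most
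\[
C\eps^2+C\sum_{g\in\cT_\eps\cap\cM_t}\Big(\Var_s\sN_t(g(\si_i))+\Var_s\sN_t(g(\tau))\Big).
\]
By Lemma~\ref{l.basic}(2), the expectation of the sum over $k$ is at most $CK\eps^2+C|\cT_\eps|$. Altogether, uniformly in $\mathbf J$,
\begin{equation}\label{e.hybrid}
\limsup_{\kappa\to0}\E\sum_ia_i|\Theta_1(i)-\Theta_{t_1}(i)|\le C\eps^2+\frac{C|\cT_\eps|}K.
\end{equation}

\emph{Step 3: the initial interval.} Write $t=t_1\le1/K$, and let $y_t(f)=\E Y_t(f)$, with $t$ and $f$ held fixed. By Lemma~\ref{l.basic}(3), nested means over $[0,t]$ differ from expectations by $O(1/K)$. The law of $\mathbf J$ is invariant under sign changes, and these act on $f_{t,\omega}$ by $f\mapsto f^g$. Hence
\begin{align*}
\E_{\mathbf J}\sum_ia_i\Theta_t(i)&=\E_{\mathbf J}\sE_0\big[Y_t(f_{t,\omega})(\omega)\big]+O(1/K),\\
A'(\tau)&=\E_{\mathbf J}\sE_0\big[y_t(f_{t,\omega})\big]+O(1/K).
\end{align*}
The $L^1$ distance between these two quantities is at most $C/K+2K\int_0^{1/K}\zeta(t)\d t$. We combine this with \eqref{e.hybrid} and Proposition~\ref{p.conc}. Letting $\kappa\to0$, then $K\to\infty$, then $\eps\to0$ completes the proof.
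\end{proof}

In Model I, with $\pi$ an independent uniform permutation of $[L]$, define
\[
D_p(G';i,j)=\E\,\sN_0\Big(\sum_\ell\mathbf J_\ell\si_{i,\ell}\si_{j,\pi(\ell)}\Big)-\E\,\sN_0\Big(\sum_\ell\mathbf J_\ell\si_{i,\ell}\si_{j,\ell}\Big),
\]
and $D(G';i,j)=\int_0^1D_p(G';i,j)\d p$. This quantity is symmetric in $i,j$ and bounded by $2R$.

\begin{corollary}[Few exceptional pairs]\label{c.few}
For every $\eps>0$ there is $B<\infty$ such that, for every graph $G'$ and every vertex $j$, at most $B$ vertices $i$ satisfy $|D(G';i,j)|>\eps$.
\end{corollary}

\begin{proof}
The law of Model I, probes included, is invariant when one permutation of $[L]$ is applied at all sites. For $\tau=(\si_{j,\pi(\ell)})_\ell$, the number $\E A'(\tau)$ therefore does not depend on $\pi$. By Proposition~\ref{p.cavity}, $\sum_ia_iD_p(G';i,j)\to0$ as $\max_ia_i\to0$, uniformly in $G'$, $p$, $j$ and $a$. It remains to integrate in $p$, and to take $a$ uniform on $\{i:D>\eps\}$ or on $\{i:D<-\eps\}$.
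\end{proof}

In Model II, for two cells $c$ and $c'$, define
\[
A(c,c')=\E_{\mathbf J}\sum_{i,j}a^c_ia^{c'}_j\,\sN_0(\mathbf J\si_i\si_j),\qquad
\Psi(c,c')=\E_{\mathbf J}\E\,\E'\sum_{i,j}(a')^c_i\,a^{c'}_j\,\sN_0(\mathbf J\si'_i\si_j).
\]

\begin{corollary}\label{c.cells}
We have $\E|A(c,c')-\Psi(c,c')|\to0$ as $M\to\infty$, with $\eta$ and $\delta$ fixed, uniformly over all other data.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{p.cavity} with $a=a^c$ and $\tau=\si_j$, where $j$ is sampled from $a^{c'}$. It shows that $A(c,c')$ is close in $L^1$ to $\sum_ja_j^{c'}A'(\si_j)$.

The latter has mean $\Psi(c,c')$. It is an average of the variables $Y_0(f)$ built from the weights $a^{c'}$, over marks $f(\omega',\vs)=\mathbf J\si'_i(\omega')\vs$ that are independent of the disorder. Its mean deviation is thus at most $\zeta(0)$, which tends to $0$ by Proposition~\ref{p.conc}.
\end{proof}

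\section{Invariance under covers}\label{s.covers}

We write $F_M(G)=\E F(G^{(M)})$.

\begin{proposition}\label{p.covers}
We have $\sup|F_M(G)-F_M(G')|\to0$ as $M\to\infty$, where the supremum is over all pairs of $d$-regular graphs.
\end{proposition}

We view an edge as a pair $\{h,\bar h\}$ of half-edges. Let $\Gamma$ be a finite group, and let $\alpha$ map the half-edges of $G$ to $\Gamma$, with $\alpha(\bar h)=\alpha(h)^{-1}$. The \textbf{derived graph} $G^\alpha$ has vertex set $V\times\Gamma$, and pairs the half-edge $(h,g)$ with $(\bar h,\alpha(h)g)$. The group $\Gamma$ acts on it by right multiplication. The constant map $\alpha=1$ gives $|\Gamma|$ disjoint copies of $G$, so that $F_M(G^1)=F_M(G)$.

\begin{lemma}\label{l.derived}
We have $\sup|F_M(G^\alpha)-F_M(G)|\to0$ as $M\to\infty$, where the supremum is over all $d$-regular $G$, all $\Gamma$ and all $\alpha$.
\end{lemma}

\begin{proof}
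Fix small $\delta,\eta>0$, and let $n=\lfloor(1-\delta)M\rfloor-1$. We use Model II with the half-edges $(h,g)$ as cells, and with $\cK=\{n+2,\dots,M\}$. For $k\in[n]$ and $p\in[0,1]$, the other layers are as follows.
\begin{itemize}
\item Layers $1,\dots,k-1$ carry the matching of $G^\alpha$, with parameter $1$.
\item Layers $k+1,\dots,n$ carry the matching of $G^1$, with parameter $1$.
\item Layer $k$ carries the matching of $G^1$, with parameter $1-p$.
\item Layer $n+1$ carries the matching of $G^\alpha$, with parameter $p$.
\end{itemize}
Let $\phi_k(p)=\E X_0/|I|$. Relabeling the layers does not change the law of $H$, so $\phi_k(1)=\phi_{k+1}(0)$. Changing one coupling by $y$ changes the logarithm of the partition function by at most $|y|$. With \eqref{e.cost} and \eqref{e.amp}, this gives
\begin{equation}\label{e.ends}
|\phi_1(0)-F_M(G^1)|+|\phi_n(1)-F_M(G^\alpha)|\le CdS_*(\delta+\eta+M^{-1})
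\end{equation}
for an absolute constant $C$.

For an edge $x$ with endpoints $i,j$, let $\iota_x=\E[\sN_0(\mathbf J\si_i\si_j)\mid\xi_x=0]$. Then
\[
|I|\,\phi_k'(p)=\sum_{x\text{ in layer }n+1}\iota_x-\sum_{x\text{ in layer }k}\iota_x.
\]
Suppose that $x$ lies in layer $m$ and joins the cells $c$ and $c'$. For $l\in\cK$, exchanging $\pi_c(m)$ and $\pi_c(l)$ preserves the law of the disorder. On the event $\xi_x=0$, it also leaves $H$ unchanged. The same holds at $c'$. Hence $\iota_x=\E[A(c,c')\mid\xi_x=0]$, and Corollary~\ref{c.cells} gives
\[
|\iota_x-\Psi(c,c')|\le\min\Big(2R,\frac{o(1)}{p(1-p)}\Big).
\]
Here $o(1)$ tends to $0$ as $M\to\infty$, uniformly in $G,\Gamma,\alpha,k,p,x$.

The law of the system is invariant under the action of $\Gamma$. Since $\Psi$ involves two independent systems, we may let $\Gamma$ act on each of them separately. Thus $\Psi(c,c')$ depends only on the edge of $G$ below $x$. Each edge of $G$ has exactly $|\Gamma|$ edges above it in each layer, so the terms $\Psi$ cancel in $\phi_k'(p)$.

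Each layer has $d|I|/(2M)$ edges. We conclude that $\sum_{k\le n}\int_0^1|\phi_k'(p)|\d p\to0$, uniformly. The lemma follows from \eqref{e.ends}, since $\delta$ and $\eta$ are arbitrary.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.covers}]
Let $\eps_M$ be the supremum in Lemma~\ref{l.derived}. An $n$-sheeted cover $\widehat G$ of $G$ pairs $(h,y)$ with $(\bar h,\alpha(h)y)$, for $y\in[n]$ and some map $\alpha$ into the symmetric group $\mathfrak S_n$.

Choose $r_y\in\mathfrak S_n$ with $r_y(1)=y$. Each $g\in\mathfrak S_n$ is uniquely of the form $r_yg'$, with $g'$ in the stabilizer of $1$. In these coordinates, $G^\alpha$ is the derived graph of $\widehat G$ for the map $(h,y)\mapsto r_{\alpha(h)y}^{-1}\alpha(h)r_y$. Hence $|F_M(\widehat G)-F_M(G)|\le2\eps_M$.

Any two $d$-regular graphs have a common cover \cite{AG}; we recall the construction. First pass to the bipartite double covers. By K\H onig's theorem, these decompose into perfect matchings $m_1,\dots,m_d$ and $m'_1,\dots,m'_d$. The graph that joins $(v,v')$ to $(m_j(v),m'_j(v'))$ for each $j$ covers both, with fibers of constant size. Applying the previous bound four times gives $|F_M(G)-F_M(G')|\le8\eps_M$.
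\end{proof}

\section{Proof of the main results}\label{s.proof}

We let $\bG$ be one of two random graphs with $N$ vertices. The first is the configuration model, obtained by pairing $dN$ half-edges uniformly; in this case we set $K=N$. The second is $G^{(M)}$ for a $d$-regular graph $G=(V,E)$; in this case $N=M|V|$, and we set $K=M$.

\begin{proposition}\label{p.count}
For every $L$ and $\eps>0$, there are $c>0$ and $K_0$, independent of $G$, such that for $K\ge K_0$,
\[
\P\big(|F(\bG)-F_L(\bG)|>\eps\big)\le K^{-cN}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: a deviation forces many exceptional edges.} Fix the graph $\bG$, and form $\bG'$ by deleting each edge independently with probability $\delta$. Let $\phi(p)$ be $\E X_0/(LN)$ in Model I on $\bG'$, averaged over the deletion. By \eqref{e.cost} and \eqref{e.amp},
\[
|\phi(0)-F(\bG)|+|\phi(1)-F_L(\bG)|\le CdS_*(\delta+\eta).
\]
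We fix $\delta$ and $\eta$ so that this is at most $\eps/3$.

Differentiating in $p$ gives $LN\phi'(p)=\E\sum_{ij\in\bG'}D_p(\bG'\setminus ij;i,j)$. The summand does not depend on whether the edge $ij$ itself is deleted. Therefore
\begin{equation}\label{e.deleted}
LN\big(\phi(1)-\phi(0)\big)=\frac{1-\delta}\delta\,\E\Big[\sum_{ij\in\bG\setminus\bG'}D(\bG';i,j)\ \Big|\ \bG\Big].
\end{equation}
Call a pair $\{i,j\}$ \emph{exceptional} if $|D(\bG';i,j)|>\eps/(3d)$. This notion depends on $\bG'$ alone. By Corollary~\ref{c.few}, each vertex lies in at most $B$ exceptional pairs, where $B$ does not depend on the graph.

Let $b$ be the number of deleted edges that join exceptional pairs. By \eqref{e.deleted},
\[
|F(\bG)-F_L(\bG)|\le\frac{2\eps}3+\frac{2S_*}{\delta N}\,\E[b\mid\bG].
\]
Set $c_1=\eps\delta/(12S_*)$. If $|F(\bG)-F_L(\bG)|>\eps$, then $\E[b\mid\bG]\ge2c_1N$. Since $b\le dN/2$, this implies $\P(b\ge c_1N\mid\bG)\ge2c_1/d$. Hence
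\begin{equation}\label{e.markov}
\P\big(|F(\bG)-F_L(\bG)|>\eps\big)\le\frac d{2c_1}\,\P(b\ge c_1N).
\end{equation}

\emph{Step 2: exceptional edges are unlikely.} We now condition on $\bG'$ instead. In the configuration model, the deleted edges form a uniform pairing of the free half-edges. In the lift, they form independent uniform bijections between free half-edges, one above each edge of $G$.

Reveal them one at a time, by choosing a free half-edge and exposing its partner. In both cases, at most $dN/\sqrt K$ steps offer fewer than $\sqrt K$ possible partners. At every other step, the conditional probability of producing an exceptional pair is at most $dB/\sqrt K$. For large $K$, we have $dN/\sqrt K\le c_1N/2$. A union bound over sets of steps then gives
\[
\P(b\ge c_1N)\le2^{dN}\big(dB/\sqrt K\big)^{c_1N/2}.
\]
With \eqref{e.markov}, this proves the proposition for $c=c_1/8$.
\end{proof}

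\begin{proof}[Proof of Theorems~\ref{t.main} and~\ref{t.lift}]
Assume first \eqref{e.JSU}. Let $x_L$ be the value of $F_L$ on the complete graph with $d+1$ vertices, and let $\gamma_L$ be the supremum in Proposition~\ref{p.covers} for $M=L$. By Proposition~\ref{p.count}, for every $L$ and $\eps>0$ there is $c>0$ such that, for large $K$,
\begin{equation}\label{e.final}
\P\big(|F(\bG)-x_L|>\gamma_L+\eps\big)\le K^{-cN}.
\end{equation}
Using this for two values $L$ and $L'$ gives $|x_L-x_{L'}|\le\gamma_L+\gamma_{L'}$. As $\gamma_L\to0$, the sequence $(x_L)$ converges, and we call its limit $f_d$.

Taking $L$ large in \eqref{e.final} proves Theorem~\ref{t.lift}, and also the analogue of Theorem~\ref{t.main} for the configuration model. That model is simple with probability bounded away from zero, and it is uniform on simple graphs given this event \cite{Bol}. Theorem~\ref{t.main} follows.

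Under \eqref{e.hyp}, we can write $J=SW$, where $W$ is uniform on $[-1,1]$, and $S\ge0$ is integrable and independent of $W$. Let $J_n=\min(S,n)\,U_n$, where $U_n$ is as in \eqref{e.JSU} with $\theta=1/n$ and is an increasing function of $W$. Then $\E|J-J_n|\to0$. On every $d$-regular graph, the free energies for $J$ and $J_n$ differ by at most $\frac d2\E|J-J_n|$. The constants $f_d$ associated with $J_n$ therefore converge, and both theorems hold for $J$ with their limit.
\end{proof}

\section{Planted and balanced models}\label{s.planted}

We assume \eqref{e.hyp}, and denote by $P_N$ the uniform law on simple $d$-regular graphs on $[N]$. As in \eqref{e.F}, the couplings are independent of the graph.

\begin{corollary}\label{c.planted}
Let $Q_N$ be laws on simple $d$-regular graphs on $[N]$ whose relative entropy satisfies $H(Q_N\mid P_N)=o(N\log N)$. Then $F(G)\to f_d$ in probability under $Q_N$. This applies to $P_N$ conditioned on any event of probability $N^{-o(N)}$, and in particular to uniformly random bipartite $d$-regular graphs.
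\end{corollary}

\begin{proof}
For every event $\mathcal B$, we have $Q_N(\mathcal B)\log(1/P_N(\mathcal B))\le H(Q_N\mid P_N)+\log2$. Apply this to $\mathcal B=\{|F-f_d|>\eps\}$ and use Theorem~\ref{t.main}. Conditioning on an event $\mathcal A$ gives the relative entropy $-\log P_N(\mathcal A)$.

For even $N$, a uniform pairing respects a fixed balanced bipartition with probability $(dN/2)!/(dN-1)!!=e^{-O(N)}$. Given this, it is simple with probability bounded away from zero. Bipartite graphs thus have $P_N$-probability at least $e^{-O(N)}$.
\end{proof}

\begin{corollary}\label{c.ground}
Theorems~\ref{t.main} and~\ref{t.lift} and Corollary~\ref{c.planted} also hold, with another constant in place of $f_d$, for the ground-state energy
\[
\mathcal E(G)=\frac1{|V|}\,\E\max_{\si\in\{-1,1\}^V}\sum_{e=uv\in E}J_e\si_u\si_v.
\]
\end{corollary}

\begin{proof}
Let $F^\beta$ and $f_d^\beta$ correspond to the couplings $\beta J$. On every graph, we have $|\mathcal E-F^\beta/\beta|\le(\log2)/\beta$. Hence $f_d^\beta/\beta$ converges as $\beta\to\infty$, and it suffices to apply the results above with $\beta$ large and fixed.
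\end{proof}

\begin{remark}[Graphs of large girth]
The randomness of $\bG$ is used only in Step 2 of the proof of Proposition~\ref{p.count}. Corollary~\ref{c.few} and Proposition~\ref{p.covers} hold for all regular graphs. To treat every sequence of diverging girth, it would thus suffice to show that only $o(N)$ deleted edges, on average, join exceptional pairs. We have not been able to prove this.
\end{remark}

\end{document}
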